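# Fast Rates for One-step Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, a predictor is learned from labeled training data and unlabeled test inputs whose density ratio, the *importance*, is unknown. Zhang, Yamane, Lu, and Sugiyama bounded the test risk of their one-step method by $\sqrt2$ times the best risk plus $O(n^{-1/4})$ when the importance lies in a norm-bounded model. We construct a one-step method whose bound has leading constant one and adapts to the curvature of the risk, with no model for the labels. For least squares with a misspecified linear predictor and an importance bounded away from zero, the remainder is $\widetilde O(n^{-1})$, even if the weight model is infinite-dimensional. For every convex weight model bounded away from zero and every Bernstein exponent, we determine the cost of the unknown importance up to logarithmic factors. We also prove that no method which computes weights from the inputs and then minimizes the weighted risk attains these rates.

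## 1 Introduction

Training and test inputs often come from different distributions even though the labels depend on the inputs in the same way. This setting is called covariate shift [19]. When the predictive model is misspecified, the best predictor depends on the input distribution, so the shift has to be corrected. The usual correction estimates the importance and then minimizes a weighted empirical risk [10, 11].

Zhang et al. [25] argued that this intermediate estimation problem should be avoided, and they learned the weights and the predictor together. Their generalization bound, however, does not converge to the best test risk, and its remainder is the square root of a Rademacher complexity. It therefore does not show a statistical advantage over two-step methods.

In this paper, we prove such an advantage. Our method transfers *differences of losses* to the test inputs and never estimates the importance. Its error in comparing two predictors shrinks with the distance between their losses, which yields fast rates. Table 1 summarizes the consequences for norm-bounded models. Our lower bounds show that the dependence on the weight model is optimal up to logarithms.

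**Table 1.** Excess test risk, up to logarithms, for a correctly specified norm-bounded weight model and $N$ points in each sample. The conditions are given in Corollary 1 and Theorem 4.

| | No curvature | Least squares, linear predictor |
|---|---|---|
| Upper bound of [25] | $(\sqrt2-1)R(f^*)+N^{-1/4}$ | $(\sqrt2-1)R(f^*)+N^{-1/4}$ |
| Lower bound for two-step methods | $N^{-1/4}$ | $N^{-1/2}$ |
| Proposed method | $N^{-1/2}$ | $N^{-1}$ |

## 2 Preliminaries

In this section, we fix the setting and review the closest results.

### 2.1 Problem Formulation

Let $P$ and $Q$ be the training and test distributions of $(x,y)\in\mathcal X\times\mathcal Y$. They share the conditional distribution of $y$ given $x$, and $r=dQ_x/dP_x$ is the importance. We observe $n_{\rm tr}$ labeled points from $P$ and $n_{\rm te}$ inputs from $Q$, all independent. We write $Ph$ and $Qh$ for expectations and $\|h\|=(Ph^2)^{1/2}$.

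Let $\mathcal F$ be a hypothesis set with losses $\ell_f(x,y)=\ell(f(x),y)\in[0,1]$. The test risk is $R(f)=Q\ell_f$. We assume that it has a minimizer $f^*\in\mathcal F$ and put $\mathcal E(f)=R(f)-R(f^*)$. A bounded surrogate loss, as in [25], is covered by rescaling it to $[0,1]$.

The weight model $\mathcal G_+$ is a class of functions $\mathcal X\to[0,G]$, where $G\ge1$. Define
$$\overline{\mathcal G}=\operatorname{conv}(\mathcal G_+\cup-\mathcal G_+),\qquad A=\inf_{g\in\overline{\mathcal G}}\|g-r\|.$$
We assume $A<\infty$, but $r$ need not be bounded.

The empirical Rademacher complexity on $k$ points is $\widehat{\mathfrak R}_k(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1k\sum_i\sigma_ih(z_i)$, and $\mathfrak R_k(\mathcal H)$ is its mean under $P$. The letters $C,c$ denote positive universal constants. As usual, suprema and selections are assumed measurable.

### 2.2 Previous Work

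Zhang et al. [25] minimize an empirical version of
$$J(f,g)=(P[g\ell_f])^2+\|g-r\|^2.$$
Their Theorem 3 bounds $\frac12R^2(\widehat f)$ by $\min J$ plus Rademacher complexities of the two models and a confidence term. For norm-bounded models with $r\in\mathcal G_+$, this gives
$$R(\widehat f)\le\sqrt2R(f^*)+O_p(n_{\rm tr}^{-1/4}+n_{\rm te}^{-1/4}).\tag{1}$$

*Remark 1.* Removing $\sqrt2$ requires a different estimator. Take two inputs with training masses $p_i$ and test masses $q_i$. Let $f_i$ have loss one at input $i$ and zero at the other, and let $r\in\mathcal G_+=[0,G]^2$. Then $R(f_i)=q_i$ and $\min_gJ(f_i,g)=q_i^2/(1+p_i)$. For any fixed ratio $q_1/q_2<\sqrt2$, the objective prefers $f_1$ once $p_1$ is close to one.

Fast rates are available when the predictive model is well specified [8, 17]. Doubly robust methods [12, 16] pay a product of the errors of an importance estimate and a regression estimate. The one-step method of [23] uses an auxiliary model and is analyzed for least squares. For unrestricted labels, Adil and Błasiok [2] analyze estimators that plug in an estimated importance. Multicalibration [13] and multi-group learning [18, 20] give guarantees for many reweightings at once, but their predictors generally lie outside $\mathcal F$. To our knowledge, none of these results gives the rates proved here.

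We use several existing ideas. Matching outcome-weighted moments across samples appears in Wang and Shah [21] and, for general function classes, in Gu [9]. Both estimate a scalar treatment effect. Suffix averaging with forward and backward martingales is taken from Aden-Ali et al. [1]. Estimating the links of a chain separately appears in [5], min–max selection in [4], and localization in [6, 14]. Our lower bound adapts the moment matching of [22, 24].

## 3 Proposed Method

In this section, we define the estimator and then bound its excess risk.

### 3.1 One-step Approach by Transferring Losses

Fix $\delta\in(0,1)$ and put
$$n=\lfloor n_{\rm tr}/3\rfloor\ge3,\quad m=\min(n,n_{\rm te}),\quad \tau=\log(100n/\delta),\quad L=\lceil\log_2n\rceil.$$
Split the training sample into a labeled part $(X_i,Y_i)_{i\le n}$, with empirical measure $P_n$, and $2n$ further inputs $W_1,\dots,W_{2n}$. Let $Q_m$ be the empirical measure of the first $m$ test inputs. For a vector, $\|\cdot\|_{\rm rms}$ is the root mean square of its entries. For a function, it is the $L^2(P_n)$ norm.

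First, we transfer a single vector $u\in\mathbb R^n$. Given inputs $w=(w_1,\dots,w_t)$, consider the convex program
$$\min_{v\in\mathbb R^t}\ \sup_{g\in\mathcal G_+}\Big|\frac1t\sum_{i\le t}v_ig(w_i)-\frac1n\sum_{i\le n}u_ig(X_i)\Big|\tag{2}$$
subject to $\|v\|_\infty\le16\|u\|_\infty$ and $\|v\|_{\rm rms}\le16\|u\|_{\rm rms}$. Replacing $\mathcal G_+$ by $\overline{\mathcal G}$ leaves the objective unchanged.

Let $v^u(w)$ be the solution of least Euclidean norm. It is unique, so permuting $w$ permutes its entries in the same way. Define
$$\phi_{u,t}(x)=v^u_t(W_1,\dots,W_{t-1},x),\qquad \phi_u=\frac1n\sum_{t=n+1}^{2n}\phi_{u,t}.$$
We denote the optimal value of (2) at $(W_1,\dots,W_t)$ by $\rho_{u,t}$.

Next, we split each loss difference into links of different sizes and transfer them separately.

**Algorithm 1 (Transfer of loss differences).**

1. Let $T=\{(\ell_f(X_i,Y_i))_{i\le n}:f\in\mathcal F\}$. Choose $T_0\subseteq\dots\subseteq T_L\subseteq T$, where $T_j$ is maximal with pairwise rms distances greater than $2^{-j}$. Let $\pi_jf\in T_j$ be a nearest point to the loss vector of $f$.
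2. A *link of level $j$* is a vector $z-z'$ with $z,z'\in T_j$ and $\|z-z'\|_{\rm rms}\le3\cdot2^{-j}$. Put $\tau_j=\tau+2\log|T_j|$. Clip the entries of each such link at $\pm2^{-j}\sqrt{m/\tau_j}$.
3. For $f,f'\in\mathcal F$, let $k\in\{0,\dots,L\}$ be the largest index with $\|\ell_f-\ell_{f'}\|_{\rm rms}\le2^{-k}$. Write
$$\pi_Lf-\pi_Lf'=(\pi_kf-\pi_kf')+\sum_{j>k}(\pi_jf-\pi_{j-1}f)+\sum_{j>k}(\pi_{j-1}f'-\pi_jf').\tag{3}$$
The first term is a link of level $k$, and the terms indexed by $j$ are links of level $j$. Let $\Phi_{f,f'}$ be the sum of $\phi_u$ over their clipped versions $u$.
4. Set $\widehat\Delta(f,f')=Q_m\Phi_{f,f'}$ and return $\widehat f\in\arg\min_{f\in\mathcal F}\max_{f'\in\mathcal F}\widehat\Delta(f,f')$.

The function $\widehat\Delta$ takes finitely many values, so $\widehat f$ exists. The only tuning parameter is $\delta$.

### 3.2 Theoretical Analysis

We first define the complexity of the weight model. A finite set of inputs is *$\gamma$-shattered* if the restriction of $\operatorname{conv}\mathcal G_+$ to it contains a cube $\prod_i[s_i-\gamma,s_i+\gamma]$. This agrees with the usual fat-shattering notion for a convex class, because the convex hull of the usual witnesses has a support function at least as large as that of the cube.

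Let $\operatorname{fat}_\gamma(S)$ be the largest size of a $\gamma$-shattered subset of $S\subseteq\mathcal X$. With $\chi_b(q)=\min(q,b\sqrt q)$, define the *local shattering complexity*
$$\mathfrak S_n(b)=\mathbb E\sup_{\gamma>0}\ \gamma\,\chi_b\big(\operatorname{fat}_\gamma(\{X_1,\dots,X_n\})/n\big).$$
A $\gamma$-shattered subset of size $k$ forces $\widehat{\mathfrak R}_n(\mathcal G_+)\ge\gamma k/n$. Hence
$$\mathfrak S_n(b)\le\mathfrak R_n(\mathcal G_+)\quad\text{for all }b.\tag{4}$$

For the hypothesis set, we use a local Rademacher complexity. Call a function $\psi$ *regular* if $\psi(b)$ is nondecreasing and $\psi(b)/b$ is nonincreasing. For example, $\mathfrak S_n$ is regular. Put
$$\mathcal H(b)=\{\ell_f-\ell_{f'}:f,f'\in\mathcal F,\ \|\ell_f-\ell_{f'}\|\le b\},$$
and let $\psi$ be any regular function with
$$\psi(b)\ge\sqrt{n/m}\ \mathfrak R_n(\mathcal H(b))+b\sqrt{\tau/m}\qquad(b>0).\tag{5}$$
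Let $b_0>0$ be the unique solution of $\psi(b_0)=b_0^2$. Note that $b_0^2\ge\tau/m$.

The first lemma shows that program (2) has a small value.

**Lemma 1.** *With probability at least $1-3(L+1)e^{-\tau}$,*
$$\rho_{u,t}\le C\log^3n\,\big(\mathfrak S_n(2^{-j})+G\tau/n\big)$$
*for all $0\le j\le L$, all $n<t\le2n$, and all $u$ with $\|u\|_\infty\le1$ and $\|u\|_{\rm rms}\le3\cdot2^{-j}$.*

The second lemma shows that its solutions generalize, at no further cost in the complexity of $\mathcal G_+$.

**Lemma 2.** *Condition on the labeled part. Fix $g\in\overline{\mathcal G}$, $G'\ge1$, $b,s>0$, and $u$ with $\|u\|_{\rm rms}\le b$ and $\|u\|_\infty\le b\sqrt{m/s}$. With probability at least $1-10e^{-s}$, we have $\|\phi_u\|\le Cb$ and*
$$\Big|P[g\phi_u]-\frac1n\sum_iu_ig(X_i)\Big|\le\max_{n<t\le 2n}\rho_{u,t}+CGb\sqrt{s/n},$$
$$\big|(Q_m-Q)[\phi_u1_{\{r\le G'\}}]\big|\le Cb\sqrt{G's/m}.$$

The proofs are in Appendices A and B. Summing over the links in (3) gives a uniform bound, which we prove in Appendix C.

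**Theorem 1.** *With probability at least $1-\delta$, all $f,f'\in\mathcal F$ satisfy*
$$\big|\widehat\Delta(f,f')-(R(f)-R(f'))\big|\le\Omega\big(\max(\|\ell_f-\ell_{f'}\|,b_0)\big),$$
*where*
$$\Omega(b)=CA(A+b)+C\log^4n\,\big(G\psi(b)+\mathfrak S_n(b)\big).$$

We describe curvature by the Bernstein condition
$$\|\ell_f-\ell_{f^*}\|^2\le B\,\mathcal E(f)^\beta\quad\text{for all }f\in\mathcal F,\tag{6}$$
where $B\ge1$ and $\beta\in[0,1]$. The norm is taken under the training distribution. Every problem satisfies (6) with $\beta=0$ and $B=1$. The following theorem is our main result.

**Theorem 2.** *Suppose that (6) holds. Let $\varepsilon_{\mathcal F},\varepsilon_{\mathcal G}>0$ satisfy $\psi(\varepsilon_{\mathcal F}^{\beta/2})\le\varepsilon_{\mathcal F}$ and $\mathfrak S_n(\varepsilon_{\mathcal G}^{\beta/2})\le\varepsilon_{\mathcal G}$. Then, with probability at least $1-\delta$,*
$$R(\widehat f)\le R(f^*)+C(BA^2)^{\frac1{2-\beta}}+C(BG^2\log^8n)^{\frac1{2-\beta}}(\varepsilon_{\mathcal F}+\varepsilon_{\mathcal G}).\tag{7}$$
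*Moreover, with $q_\gamma=\min(1,\operatorname{fat}_\gamma(\mathcal X)/n)$, inequality (7) holds with $\varepsilon_{\mathcal G}$ replaced by*
$$\varepsilon_n^*(\beta)=\sup_{\gamma>0}\min\Big\{\gamma q_\gamma,\ (\gamma^2q_\gamma)^{\frac1{2-\beta}}\Big\}.\tag{8}$$

*Proof.* Put $\Omega_f=\Omega(\max(\|\ell_f-\ell_{f^*}\|,b_0))$ and $V=\sup_f(2\Omega_f-\mathcal E(f))$. Theorem 1 and the definition of $\widehat f$ give
$$\mathcal E(\widehat f)-\Omega_{\widehat f}\le\widehat\Delta(\widehat f,f^*)\le\max_f\widehat\Delta(f^*,f)\le\sup_f(\Omega_f-\mathcal E(f))\le V/2.$$
Since $\Omega_{\widehat f}\le(V+\mathcal E(\widehat f))/2$, we obtain $\mathcal E(\widehat f)\le2V$.

We may assume $\varepsilon_{\mathcal F}\le1$ and $BA^2\le1$, as (7) is trivial otherwise. Then $\psi(\sqrt{\varepsilon_{\mathcal F}})\le\varepsilon_{\mathcal F}$, so $b_0\le\sqrt{\varepsilon_{\mathcal F}}\le\varepsilon_{\mathcal F}^{\beta/2}$.

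Let $\varepsilon$ be half the remainder in (7), and put $b=\sqrt{B\varepsilon^\beta}\ge b_0$. By regularity,
$$\psi(b)\le\sqrt B(\varepsilon_{\mathcal F}/\varepsilon)^{1-\beta/2}\varepsilon,\qquad \mathfrak S_n(b)\le\sqrt B(\varepsilon_{\mathcal G}/\varepsilon)^{1-\beta/2}\varepsilon.$$
Also $Ab=(BA^2/\varepsilon^{2-\beta})^{1/2}\varepsilon$ and $A^2\le(BA^2)^{1/(2-\beta)}$. Thus $2\Omega(b)\le\varepsilon$ when the constant in (7) is large enough.

If $\mathcal E(f)\le\varepsilon$, then $2\Omega_f\le\varepsilon$. Otherwise, regularity of $\Omega$ gives $2\Omega_f\le(\mathcal E(f)/\varepsilon)^{\beta/2}\varepsilon\le\mathcal E(f)$. Hence $V\le\varepsilon$, which proves (7).

Finally, take any $\eta>\varepsilon_n^*(\beta)$. For each $\gamma$, either $\gamma q_\gamma\le\eta$ or $\gamma\sqrt{q_\gamma}\,\eta^{\beta/2}\le\eta$. Therefore $\mathfrak S_n(\eta^{\beta/2})\le\eta$, and we let $\eta$ decrease to $\varepsilon_n^*(\beta)$. ∎

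Call $\mathcal G_+$ *$\Lambda$-bounded* if $\widehat{\mathfrak R}_k(\mathcal G_+)\le\Lambda/\sqrt k$ for every $k$ and every sample. Examples include norm-bounded linear models with bounded features, in any dimension. Evaluating this inequality on a shattered set gives $\gamma^2\operatorname{fat}_\gamma(\mathcal X)\le\Lambda^2$, and so
$$\varepsilon_n^*(\beta)\le(\Lambda^2/n)^{1/(2-\beta)}.\tag{9}$$

**Corollary 1.** *Each of the following holds with probability at least $1-\delta$.*

*(a) For arbitrary $\mathcal F$ and $\mathcal G_+$,*
$$\mathcal E(\widehat f)\le CA+CG\log^4n\Big(\sqrt{n/m}\,\mathfrak R_n(\ell\circ\mathcal F)+\mathfrak R_n(\mathcal G_+)+\sqrt{\tau/m}\Big).$$

*(b) Let $\ell(\widehat y,y)=(\widehat y-y)^2/4$ with $|y|\le1$. Let $\mathcal F$ be a convex set of $[-1,1]$-valued functions in a $b_f$-dimensional linear space, and let $\mathcal G_+$ be $\Lambda$-bounded. Suppose that $P(f-f')^2\le\kappa Q(f-f')^2$ on $\mathcal F$ for some $\kappa\ge1$, as is the case if $r\ge1/\kappa$. Then*
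$$\mathcal E(\widehat f)\le C\kappa A^2+C\kappa G^2\log^8n\Big(\frac{b_f\log n+\tau}{m}+\frac{\Lambda^2}{n}\Big).$$

*Proof.* For (a), take $\beta=0$ and use (4) and $\mathfrak R_n(\mathcal H(b))\le2\mathfrak R_n(\ell\circ\mathcal F)$.

For (b), the loss is 1-Lipschitz, and convexity gives $Q(f-f^*)^2\le4\mathcal E(f)$. Hence (6) holds with $\beta=1$ and $B=4\kappa$. The empirical $L^2$ covering numbers of $\mathcal H(1)$ at radius $\eta\le1$ are at most $(C/\eta)^{2b_f}$. The standard bound for such classes [14] is
$$\mathfrak R_n(\mathcal H(b))\le Cb\sqrt{b_f\log n/n}+Cb_f\log n/n.$$
We can therefore take $\varepsilon_{\mathcal F}=C(b_f\log n+\tau)/m$ and apply (9). ∎

Part (a) removes $\sqrt2$ from (1) and improves the exponent from $1/4$ to $1/2$. Part (b) improves it to $1$, although $\mathcal F$ need not contain the regression function.

Theorem 2 also covers much larger weight models. A Hölder ball of smoothness $s$ on $[0,1]^d$ has $\operatorname{fat}_\gamma\asymp\gamma^{-d/s}$ for small $\gamma$, so $\varepsilon_n^*(1)\asymp n^{-\min(1,2s/d)}$. This is always faster than the classical squared estimation rate $n^{-2s/(2s+d)}$.

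## 4 Lower Bounds

In this section, we show that (8) is the right cost and that two-step methods do not attain it. Throughout, $y\in\{-1,1\}$ and $\ell(\widehat y,y)=(\widehat y-y)^2/4$.

### 4.1 Optimality for Every Convex Weight Model

Let $\mathcal G_+$ be any convex class with values in $[1,G]$. Call $(P,Q)$ *admissible* if $r=g/Pg$ for some $g\in\mathcal G_+$. Such a problem has $1/G\le r\le G$ and $A=0$.

**Theorem 3.** *Let $\beta\in[0,1]$ and $N=\max(n_{\rm tr},n_{\rm te})\ge3$. There is a two-element set $\mathcal F$ with the following property. For every possibly randomized learner with output in $\mathcal F$, there is an admissible problem satisfying (6) with $B=1$ on which*
$$\mathcal E(\widehat f)\ge\frac{c}{(G\log N)^4}\Big(N^{-\frac1{2-\beta}}+\varepsilon_N^*(\beta)\Big)$$
*with probability at least $1/8$. For $\beta=1$, the same holds with $B=4G$ for a linear model $\{\theta1_S:|\theta|\le1\}$.*

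The proof is in Appendix D. For a two-element set, Theorem 2 applies with $\varepsilon_{\mathcal F}=(C\tau/m)^{1/(2-\beta)}$. Thus, for fixed $G$ and $n_{\rm tr}\asymp n_{\rm te}$, the two theorems match up to logarithms for each such weight model and each $\beta$.

### 4.2 Comparison with Two-step Approaches

A *two-step method* computes nonnegative weights, not all zero, from the training and test inputs, possibly at random. It then minimizes the weighted training loss. The weights may depend on the two models and need not come from $\mathcal G_+$. A tie between the constant predictors $\pm1$ is resolved as $+1$.

**Theorem 4.** *Let $n_{\rm tr}=n_{\rm te}=N$ be sufficiently large. There is a convex, $3$-bounded, linear weight model with values in $[1/2,2]$ with the following property. For every two-step method, there is a problem with $r\in\mathcal G_+$ on which, with probability at least $1/3$, its excess risk is at least*

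- *$N^{-1/4}$, if $\mathcal F$ consists of the constants $\pm1$;*
- *$N^{-1/2}/4$, if $\mathcal F$ consists of the constants in $[-1,1]$.*

The proof is in Appendix E. On the same problems, Corollary 1 gives $\widetilde O(N^{-1/2})$ and $\widetilde O(N^{-1})$, respectively.

## 5 Conclusion

We gave a one-step method for covariate shift with an oracle inequality that has leading constant one and adapts to the Bernstein exponent. Its dependence on a convex weight model is optimal up to logarithms, and it is polynomially better than two-step methods in the worst case.

Some limitations remain. The nets in Algorithm 1 can be exponentially large, so the method is not computationally efficient in general. Theorem 3 concerns learners with output in $\mathcal F$ and is matched for comparable sample sizes. The bound of [25] can still be smaller when $A$ is large, or when $n_{\rm te}\ll n_{\rm tr}$ and $\mathcal F$ is much richer than $\mathcal G_+$. An efficient algorithm and the exact rates for unbalanced samples are left for future work.

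## A Proof of Lemma 1

Let $S=\{X_1,\dots,X_n,W_1,\dots,W_n\}$ and $\Gamma=\{G2^{-i}:0\le i\le L\}$. For a given $g$, let $N_X(s)=\#\{i\le n:|g(X_i)|>s\}$, and define $N_W(s)$ in the same way.

**Comparing level sets.** By [3, Theorem 12.8], for $0<\eta\le G$ the class $\operatorname{conv}\mathcal G_+$ has a sup-norm $\eta$-cover on $S$ whose logarithmic size is at most
$$C(1+\operatorname{fat}_{\eta/4}(S))\log^2(4nG/\eta).$$
Every member of $\overline{\mathcal G}$ has the form $\lambda g_1-(1-\lambda)g_2$ with $g_1,g_2\in\operatorname{conv}\mathcal G_+$ and $\lambda\in[0,1]$. Take $\eta=\gamma/8$ and discretize $\lambda$ with spacing $\gamma/(16G)$. For each $\gamma\in\Gamma$, this gives a $\gamma/4$-cover $\mathcal N_\gamma$ of $\overline{\mathcal G}$ on $S$ with
$$K_\gamma:=3(\log|\mathcal N_\gamma|+\tau)\le C\log^2n\,(\operatorname{fat}_{\gamma/32}(S)+\tau).$$

Condition on the unordered pairs $\{X_i,W_i\}$. The covers are then fixed, and the orders within pairs are independent and uniform. For $h\in\mathcal N_\gamma$, let $M_X$ and $M_W$ count the points of each half at which $|h|>3\gamma/4$. Each pair contributes to $\mathbb Ee^{(M_X-2M_W)/3}$ a factor $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2$. All three are at most one.

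By Markov's inequality and a union bound, $M_X\le2M_W+K_\gamma$ for all $\gamma$ and $h$, except with probability $(L+1)e^{-\tau}$. On this event,
$$N_X(\gamma)\le2N_W(\gamma/2)+K_\gamma\qquad(g\in\overline{\mathcal G},\ \gamma\in\Gamma).\tag{10}$$

**Constructing a feasible vector.** Let $\|u\|_\infty\le1$ and $\|u\|_{\rm rms}\le b$. Let $U(k)$ be the sum of the $k$ largest values of $|u_i|$, interpolated linearly and held constant after $n$. Then $U$ is concave, nondecreasing, and subadditive. By Cauchy–Schwarz, $U(k)\le n\chi_b(k/n)$.

Fix $g\in\overline{\mathcal G}$. Arrange the values $|u_i|$ in the same order as the values $|g(W_i)|$, and give them the signs of $g(W_i)$. The resulting signed permutation $v^g$ of $u$ satisfies
$$\sum_iv_i^gg(W_i)=\int_0^\infty U(N_W(s))\,ds.$$
Each $s\in[G/n,G]$ lies in $[\gamma,2\gamma)$ for some $\gamma\in\Gamma$, and then (10) gives $N_X(s)\le2N_W(s/4)+K_\gamma$. For $s<G/n$, we use $U\le n$. Therefore
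$$\sum_iu_ig(X_i)\le\int_0^GU(N_X(s))\,ds\le8\sum_iv_i^gg(W_i)+G+\sum_{\gamma\in\Gamma}\gamma U(K_\gamma).$$
Put $H_S(b)=\sup_\gamma\gamma\chi_b(\operatorname{fat}_\gamma(S)/n)$. Since $\chi_b$ is concave and vanishes at zero, the last two terms sum to at most $n\rho$, where
$$\rho=C\log^3n\,(H_S(b)+G\tau/n).$$

Now apply the bilinear minimax theorem to the convex hull of the signed permutations of $8u$ and the restriction of $\overline{\mathcal G}$ to $S$. It yields a single $v$ in that hull with
$$\frac1n\sum_iu_ig(X_i)-\frac1n\sum_iv_ig(W_i)\le\rho\quad\text{for all }g\in\overline{\mathcal G}.$$
As $\overline{\mathcal G}$ is symmetric, the absolute value obeys the same bound. For $n<t\le2n$, the vector $(t/n)(v,0,\dots,0)$ is feasible in (2). Hence $\rho_{u,t}\le\rho$.

**Passing to the expectation.** By subadditivity, $H_S(b)$ is at most the sum of the corresponding quantities for the two halves of $S$. For one half, $n/G$ times this quantity is
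$$Z=\frac nG\max_I\gamma(I)\chi_b(|I|/n).$$
Here $\gamma(I)\le G/2$ is the supremum of the margins at which the points indexed by $I$ are shattered. We set it to zero if there is no such margin or $I$ is empty.

Let $Z_i$ be the same maximum over $I\not\ni i$, and let $I^*$ attain $Z$. For $i\notin I^*$, we have $Z_i=Z$. For $i\in I^*$, deleting $i$ does not decrease the margin, so concavity gives $0\le Z-Z_i\le Z/|I^*|\le1$. Hence $\sum_i(Z-Z_i)\le Z$.

Under these conditions, [7] gives $\Pr(Z\ge\mathbb EZ+t)\le\exp(-t^2/(2\mathbb EZ+2t/3))$. Thus $Z\le2\mathbb EZ+C\tau$ except with probability $e^{-\tau}$. Apply this to both halves and to each $b=3\cdot2^{-j}$, and use $\mathfrak S_n(3\cdot2^{-j})\le3\mathfrak S_n(2^{-j})$. ∎

## B Proof of Lemma 2

Let $\zeta_t$ be adapted, with $\lambda|\zeta_t|\le1$ for a fixed $\lambda>0$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ and the exponential supermartingale argument give
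$$\Big|\sum_t(\zeta_t-\mathbb E_{t-1}\zeta_t)\Big|\le\lambda\sum_t\mathbb E_{t-1}\zeta_t^2+s/\lambda\tag{11}$$
with probability at least $1-2e^{-s}$.

For $n<t\le2n$, put $\xi_t=\phi_{u,t}(W_t)$ and $v^{(t)}=v^u(W_1,\dots,W_t)$. We apply (11) to variables $F(\xi_t,W_t)$ in both time directions. In the forward direction,
$$\mathbb E[F(\xi_t,W_t)\mid W_1,\dots,W_{t-1}]=P[F(\phi_{u,t}(x),x)].$$
For the backward direction, let $\mathcal B_t$ be the $\sigma$-field of events in $W_1,\dots,W_{2n}$ that are invariant under permutations of the first $t$ inputs. Then $\mathcal B_t\subseteq\mathcal B_{t-1}$. By permutation equivariance, $F(\xi_t,W_t)$ is $\mathcal B_{t-1}$-measurable and
$$\mathbb E[F(\xi_t,W_t)\mid\mathcal B_t]=\frac1t\sum_{i\le t}F(v_i^{(t)},W_i).$$
Put $b'=16b$ and $a=b'\sqrt{m/s}$. The constraints in (2) give $|\phi_{u,t}|\le a$ and $\|v^{(t)}\|_{\rm rms}\le b'$.

First, take $\zeta_t=\xi_t^2$ and $\lambda=1/(2a^2)$. Since $a^2s\le nb'^2$, the backward and forward inequalities give, respectively,
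$$\sum_t\xi_t^2\le\tfrac72nb'^2,\qquad \tfrac12\sum_tP\phi_{u,t}^2\le\sum_t\xi_t^2+2nb'^2.$$
Thus $\sum_tP\phi_{u,t}^2\le11nb'^2$, and Jensen's inequality gives $\|\phi_u\|^2\le11b'^2$.

Second, take $\zeta_t=g(W_t)\xi_t$ and $\lambda=\sqrt{s/n}/(Gb')\le1/(Ga)$. Both directions involve the same sum $\sum_t\zeta_t$. Eliminating it gives
$$\Big|P[g\phi_u]-\frac1n\sum_t\frac1t\sum_{i\le t}v_i^{(t)}g(W_i)\Big|\le14Gb'\sqrt{s/n}.$$
Each inner average is within $\rho_{u,t}$ of $\frac1n\sum_iu_ig(X_i)$. This proves the second claim.

Finally, condition on the whole training sample. On the events above, $Q[\phi_u^21_{\{r\le G'\}}]\le11G'b'^2$. Applying (11) to the test inputs with $\lambda=\sqrt{s/(G'm)}/b'\le1/a$ proves the last claim. We used (11) five times, which gives the stated probability. ∎

## C Proof of Theorem 1

Fix $g\in\overline{\mathcal G}$ with $A':=\|g-r\|\le A+1/n$, and put $G'=2GL$. The function $\bar\psi(b)=\psi(\max(b,b_0))$ is regular and is at least $\tau/m$.

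**Localization.** For a class $\mathcal H$ with $|h|\le1$ and $\|h\|\le b$, [6, Theorem 2.1 and Lemma A.4] give
$$\sup_h|(P_n-P)h|\le C\big(\mathfrak R_n(\mathcal H)+b\sqrt{\tau/n}+\tau/n\big),\qquad \widehat{\mathfrak R}_n(\mathcal H)\le2\mathfrak R_n(\mathcal H)+C\tau/n,$$
with failure probabilities $2e^{-\tau}$ and $e^{-\tau}$.

For each $b=2^ib_0$ with $0\le i\le L$, apply the first bound to $\{gh/G:h\in\mathcal H(b)\}$ and to $\{h^2:h\in\mathcal H(b)\}$, and apply the second to $\mathcal H(b)$. Now use contraction, regularity, and (5). Except with probability $5(L+1)e^{-\tau}$, for all $b>0$ and $h\in\mathcal H(b)$,
$$|(P_n-P)[gh]|\le CG\bar\psi(b),\quad |(P_n-P)h^2|\le C\bar\psi(b),\quad \widehat{\mathfrak R}_n(\mathcal H(b))\le C\sqrt{m/n}\,\bar\psi(b).\tag{12}$$
Since $\bar\psi(b)\le b_0\max(b,b_0)$, the middle inequality implies
$$\|h\|_{\rm rms}\le C\max(\|h\|,b_0),\qquad\|h\|\le C\max(\|h\|_{\rm rms},b_0).\tag{13}$$

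**Sizes of the nets.** Sudakov's inequality and the comparison of Gaussian and Rademacher averages [15] show that a set $E\subset\mathbb R^n$ with rms separation $\eta$ satisfies
$$\eta\sqrt{\log|E|}\le C\sqrt{n\log n}\ \widehat{\mathfrak R}_n(E).$$
Apply this to the points of $T_j$ within distance $2^{-j+1}$ of a given $z\in T_{j-1}$, after subtracting $z$. By (12) and (13), the logarithm of their number is at most $Cm\log n\,(2^j\bar\psi(2^{-j}))^2$.

These sets cover $T_j$. Moreover, $|T_0|=1$ and $2^j\bar\psi(2^{-j})$ is nondecreasing in $j$. Summing over the levels up to $j$ gives
$$\eta_j:=2^{-j}\sqrt{\tau_j/m}\le C\log n\ \bar\psi(2^{-j}).\tag{14}$$

**Events for the links.** The clipped links depend only on the labeled part, and there are at most $|T_j|^2$ of level $j$. Apply Lemma 2 to each of them with $b=3\cdot2^{-j}$ and $s=\tau_j$. The total failure probability is at most $10(L+1)e^{-\tau}$.

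We also use Lemma 1 and the bound $Q_m(r>G')\le2Q(r>G')+\tau/m$, which follows from (11) with $\lambda=1$. Since $L+1\le n$, all these events and (12) hold with probability at least $1-20ne^{-\tau}\ge1-\delta$.

**Combining the errors.** Fix $f,f'$, and put $h=\ell_f-\ell_{f'}$, $\Phi=\Phi_{f,f'}$, and $b=\max(\|h\|,b_0)$. By (13), the index $k$ in (3) satisfies $2^{-k}\le\max(2\|h\|_{\rm rms},1/n)\le Cb$. There are at most two links at each level $j\ge k$, so $\|\Phi\|\le Cb$ and $\|\Phi\|_\infty\le CL$. We decompose the error as
$$\widehat\Delta(f,f')-Qh=P[(r-g)(\Phi-h)]+(P_n-P)[gh]+\big(P[g\Phi]-P_n[gh]\big)+(Q_m-Q)\Phi.$$
In absolute value, the first term is at most $CA'b$ by Cauchy–Schwarz. The second is at most $CG\psi(b)$ by (12).

For the third term, replacing $h$ by $\pi_Lf-\pi_Lf'$ costs at most $2G/n$. Clipping a link of level $j$ changes its entries by at most $9\eta_j$ on average, since $(|z|-a)_+\le z^2/a$. Lemmas 1 and 2 and (14) therefore bound this term by
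$$\frac{2G}n+C\sum_{j=k}^L\Big(G\eta_j+\log^3n\,\big(\mathfrak S_n(2^{-j})+G\tau/n\big)\Big)\le C\log^4n\,\big(G\psi(b)+\mathfrak S_n(b)\big).$$

For the fourth term, the region $r\le G'$ contributes at most $C\sqrt{G'}\sum_{j\ge k}\eta_j\le CG\log^3n\,\psi(b)$. On the region $r>G'$, we have $r\le2|r-g|$, and hence
$$Q(r>G')\le P[r^21_{\{r>G'\}}]/G'\le4A'^2/G'.$$
This region contributes at most $CL(A'^2/G'+\tau/m)\le CA'^2+CL\psi(b)$.

Finally, replacing $A'$ by $A$ costs a constant factor and an additional $C\psi(b)$. ∎

## D Proof of Theorem 3

**Reduction to testing a sign.** Suppose that we have a set $S$, numbers $\mu,q>0$, and two priors on admissible problems, indexed by $\omega=\pm1$, with the following properties.

1. The two distributions of the data are within total variation distance $1/2$.
2. Under prior $\omega$, with probability at least $7/8$, we have $P(S)\le q$, $Q(S)\le q$, and $\omega Q[y1_S]\ge\mu$.

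Take $\mathcal F=\{\pm a1_S\}$ with $a=\min\{1,(\mu^\beta/q)^{1/(2-\beta)}\}$. The two losses differ by $ay1_S$. On the event in property 2, the wrong sign has excess risk at least
$$a\mu=\min\{\mu,(\mu^2/q)^{1/(2-\beta)}\}.\tag{15}$$
On the same event, (6) holds with $B=1$, because $a^2q\le(a\mu)^\beta$.

For uniform $\omega$, property 1 forces the wrong sign with probability at least $1/4$. With probability at least $1/8$, this happens on the event in property 2. Hence some problem in that event has error probability at least $1/8$.

For the model $\{\theta1_S:|\theta|\le1\}$, the risk is a constant plus $(\theta^2Q(S)-2\theta Q[y1_S])/4$. An output with $\omega\theta\le0$ therefore has excess risk at least $\mu^2/(4q)$, and the same argument applies. Condition (6) holds with $\beta=1$ and $B=4G$, as in Corollary 1(b).

**The parametric term.** Put all mass on one input $x_0$, and let $S=\{x_0\}$, $q=1$, and $\mathbb Ey=\omega\mu$ with $\mu=1/(4\sqrt N)$. The Kullback–Leibler divergence between the samples is at most $3N\mu^2$, so Pinsker's inequality gives property 1. Then (15) equals $(16N)^{-1/(2-\beta)}$.

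It remains to obtain the term $\varepsilon_N^*(\beta)$, which we may assume is positive. We can then use whichever construction gives the larger bound.

Choose $\gamma$ attaining at least half the supremum in (8), with $N$ in place of $n$. Choose a $\gamma$-shattered set $\{x_0,\dots,x_k\}$ with cube center $(s_j)$, where $k+1=\min(N,\operatorname{fat}_\gamma(\mathcal X))$. Let $D=\lceil\log_2(4e^4N)\rceil$.

If $k\gamma^2<128G^2D^4$, then $\varepsilon_N^*(\beta)\le CG^2D^4N^{-1/(2-\beta)}$, and the parametric term suffices. We therefore assume the reverse inequality, and put $S=\{x_1,\dots,x_k\}$ and $q=k/N\ge q_\gamma/2$.

**The priors.** Markov's polynomial inequality states that $|p'(0)|\le2D^2\sup_{[0,1]}|p|$ for polynomials of degree at most $D$. Hence $z$ has distance at least $1/(2D^2)$ from $\operatorname{span}\{z^2,\dots,z^D\}$ in $C[0,1]$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ such that $|\nu|$ is a probability measure and
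$$\int z^l\,d\nu=0\quad(2\le l\le D),\qquad \vartheta:=\int z\,d\nu\ge\frac1{2D^2}.$$
Let $h=d\nu/d|\nu|\in\{\pm1\}$. Independently for $1\le j\le k$, draw $z_j\sim|\nu|$ and an independent uniform sign $y_j$, and set
$$\lambda_j=z_j/(2G),\qquad g_j=s_j+\gamma\omega h(z_j)y_j.$$
Set $\lambda_0=64N$ and $g_0=s_0$. Let $P(x_j)\propto\lambda_j$ and $Q(x_j)\propto\lambda_jg_j$. The label is $y_j$ at $x_j$ for $j\ge1$, and a fair coin at $x_0$. By shattering, some member of $\mathcal G_+$ takes the values $g_j$, so the problem is admissible.

**Property 2.** The bounds $P(S),Q(S)\le q$ always hold, and $\sum_{j\ge0}\lambda_jg_j\le65GN$. The variables $\omega\lambda_jg_jy_j$ for $j\ge1$ are independent, are bounded by $1/2$ in absolute value, and have mean $\gamma\vartheta/(2G)$. By Chebyshev's inequality, their sum falls below half its mean with probability at most $4G^2/(k\gamma^2\vartheta^2)\le1/8$. Thus property 2 holds with
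$$\mu=\gamma q/(520G^2D^2).$$

**Property 1.** First suppose that the training and test counts at $x_j$ are independent Poisson variables with means $\lambda_j$ and $\lambda_jg_j$. Under each prior, the observations at different inputs are independent. Those at $x_0$ do not depend on $\omega$.

Fix $j\ge1$, and write $p_i(t)=e^{-t}t^i/i!$ and $\lambda=z/(2G)$. Outcomes with training count zero have the same probability under both priors, since $y_j$ is averaged out. For training count $i\ge1$, test count $l$, and label $y$, the probabilities differ by
$$\frac y2\int p_i(\lambda)\big[p_l(\lambda(s_j+\gamma))-p_l(\lambda(s_j-\gamma))\big]\,d\nu(z).$$
Both factors vanish at $z=0$, so the power series of the integrand starts at degree two or higher. Its terms of degree at most $D$ therefore integrate to zero.

The absolute coefficients of $p_i(t)$ are those of $e^tt^i/i!$. Summed over $i$ and $l$, the absolute coefficients of the integrands are thus at most those of $2e^{2(1+G)\lambda}$, and hence at most those of $2e^{2z}$. The total variation distance at $x_j$ is consequently at most
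$$\sum_{l>D}2^l/l!\le e^42^{-D}\le1/(4N).$$
Over all inputs, it is at most $1/4$.

Listing the observations in random order gives i.i.d. samples from $P$ and $Q$ whose sizes are Poisson with means at least $64N$. By Chebyshev's inequality, each size is below $N$ with probability at most $1/16$. Truncating the lists therefore reproduces the fixed-size experiment within total variation distance $1/8$ under each prior. This proves property 1.

Substituting $\mu$ into (15) gives at least $c(G\log N)^{-4}\varepsilon_N^*(\beta)$. ∎

## E Proof of Theorem 4

Put $\epsilon=N^{-1/4}$, $p=\lceil e^{2\sqrt N}\rceil$, $\mathcal X=\{\pm1\}^p$, and
$$\mathcal G_+=\{x\mapsto1+\alpha^\top x:\|\alpha\|_1\le\epsilon\}.$$
For $N\ge16$, its values lie in $[1/2,2]$. Massart's finite-class bound gives $\widehat{\mathfrak R}_k(\mathcal G_+)\le\epsilon\sqrt{2\log(2p)/k}\le3/\sqrt k$.

Draw $j\in\{1,\dots,p\}$ and $\omega\in\{\pm1\}$ uniformly. Let the training inputs be uniform, and let $y=x_j$ and $r(x)=1+\omega\epsilon x_j$. The constant predictor $\theta$ has test risk $(1+\theta^2-2\theta\omega\epsilon)/4$.

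Let $w$ be the weights of the method. Define $s_l=\operatorname{sign}(\sum_iw_ix^{\rm tr}_{il})$ for $l\le p$, with $\operatorname{sign}(0)=1$. If $s_j\ne\omega$, the excess risk is $\epsilon$ for the first hypothesis set and at least $\epsilon^2/4$ for the second.

Condition on the training inputs and on the randomness of the method, both of which are independent of $(j,\omega)$. Homogeneous halfspaces in $\mathbb R^N$ have VC dimension $N$. By Sauer's lemma, $(s_l)_{l\le p}$ therefore lies in a fixed set of at most $(p+1)^N$ vectors.

Let $\mathbb E_0$ denote expectation under uniform test inputs, and put
$$Z_l=\frac12\Big(\prod_{i\le N}(1+\epsilon x^{\rm te}_{il})-\prod_{i\le N}(1-\epsilon x^{\rm te}_{il})\Big).$$
Under $\mathbb E_0$, the $Z_l$ are independent and symmetric, with $\mathbb E_0Z_l^2\le(1+\epsilon^2)^N\le e^{\sqrt N}$. A change of measure, followed by Massart's bound conditionally on $(|Z_l|)_l$, gives
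$$\mathbb E[\omega s_j]=\frac1p\,\mathbb E_0\sum_ls_lZ_l\le\sqrt{\frac{2N\log(p+1)\,e^{\sqrt N}}p}.$$
The right-hand side tends to zero, so $\Pr(s_j\ne\omega)\ge1/3$ for large $N$. The same bound then holds for at least one fixed pair $(j,\omega)$. ∎
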